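# Limits of Transported Sketching: Optimal Local Descent Rates on Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized Nyström Newton method on a manifold can transport its sketch instead of drawing a new one. We study how much this can achieve for descent methods near the minimizer of a strongly geodesically convex function with Lipschitz Hessian. On any $d$-dimensional manifold, $k$ iterations within parallel-transported $\ell$-dimensional sketches, with $N$ refreshes, leave a worst-case expected error of at least $c\,k^{-4}(1-\ell/d)^N$, whatever the step rule. On a locally symmetric space, the exponent $4$ can be replaced by $4j/(2j-1)$. Here $j$, assumed finite, is the depth of a Krylov sequence that the curvature tensor generates from the sketch. This exponent is exact: from a sufficiently close start, a method using only function values and sketched derivatives attains it with a single Haar sketch, with high probability. For a single-sketch bound that must hold at all large $k$ simultaneously, the exact exponent is $2j/(2j-1)$. On the affine-invariant SPD manifold, the depth is finite for $\ell\ge3$, and the sketch size needed for depth at most $j$ is of order $d^{1/(2j+1)}$. The constants in the rates depend on the dimension.

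## 1. Introduction

Second-order methods on a Riemannian manifold become cheaper when each step is restricted to a small random subspace. Nie, Gao, Han, Jawanpuria, Mishra and Wen [1] develop this idea through a Riemannian Nyström approximation. Their Newton-type method draws a Haar-distributed $\ell$-dimensional subspace of the tangent space, minimizes a cubic model on it, and optionally rejects a step that increases the objective. They obtain a local linear rate when every iteration uses an independent sketch.

They also show that isometric transport preserves their sketching condition, and propose a *lazy refresh* strategy that transports one sketch over several iterations [1, Section 2.4]. In their experiment, this hardly changes the iteration count. Their convergence analysis does not cover the strategy, because a transported sketch is correlated with the current iterate.

In Euclidean space, a sketch that is never refreshed confines the iterates to an affine subspace. On a curved manifold, a subspace carried around a loop can return rotated, so transport can supply new directions. How far, then, can transport replace resampling? Our aim is to find the best convergence rate over all step rules that accept a trial point exactly when it does not increase the objective.

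For fresh Euclidean sketches, the factor $1-\ell/d$ is a known limit on the rate of sketch-and-project methods [2]; see [3] for the cubic Newton analogue. Ghosh et al. [4] retain one direction and complete it with fresh random ones. On manifolds, Gutman and Ho-Nguyen [5] prove convergence of tangent subspace descent when the subspaces span the tangent space uniformly, and give counterexamples without uniformity. Curvature-dependent oracle lower bounds [6, 7, 8] concern methods with unrestricted query points. None of these results gives a rate for a transported sketch.

Several of our tools come from elsewhere. Moving within a parallel-transported subspace is a rolling system in the sense of Mortada, Kokkonen and Chitour [9], who study its controllability. Steering by loops and commutators is classical in nonholonomic control [10, 11], where smooth feedback is also known to preclude exponential stabilization [12]. Hiding a minimizer by adding a bump to the squared distance follows [6]. What we add is the exact cost of steering when the target is unknown and the objective may never increase.

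### 1.1. Main contributions

We work on a small ball, with strongly geodesically convex objectives whose Hessians are bounded and Lipschitz. Write $\Delta_k=f(x_k)-f(x^\star)$ and

$$\alpha=\frac{2j}{2j-1}.$$

First, every descent method with at most $N$ refreshes satisfies

$$\sup_f\ \mathbb E\,\Delta_k\ \ge\ c\,k^{-2\alpha}\,(1-\ell/d)^N;$$

see Theorem 3.3. On an arbitrary manifold this holds with $j=1$. On a locally symmetric space it holds with $j$ equal to the *curvature depth* of a Haar sketch, when that is finite. Thus a linear rate requires refreshing at a positive fraction of the iterations, and all transported iterations together gain at most a polynomial factor.

Second, this polynomial gain can be realized. On a locally symmetric space with finite depth, and from a sufficiently close start, one Haar sketch gives $\Delta_k=O(k^{-2\alpha})$ for a prescribed large $k$, with high probability. It gives $\Delta_k=O(k^{-\alpha})$ at all large $k$ simultaneously, and this smaller exponent is optimal too; see Theorems 3.3 and 4.1. The method uses exact arithmetic and is meant to prove sharpness rather than to be practical. The cubic Newton rule itself stalls when the sketch is not refreshed (Proposition 2.4).

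Third, we estimate the depth on the affine-invariant SPD manifold (Theorem 5.1). For $\ell=\lceil d^\beta\rceil$ with $\beta$ fixed and $d$ large, the optimal single-sketch rates are as follows.

| Sketch size | Prescribed $k$ | All large $k$ |
|---|---|---|
| $1/3<\beta<1$ | $k^{-4}$ | $k^{-2}$ |
| $1/5<\beta<1/3$ | $k^{-8/3}$ | $k^{-4/3}$ |
| $\frac1{2j+1}<\beta<\frac1{2j-1}$ | $k^{-4j/(2j-1)}$ | $k^{-2j/(2j-1)}$ |

### 1.2. Organization

Section 2 defines the methods and describes one transported step. Section 3 proves the lower bounds, and Section 4 presents the matching method. Section 5 treats the SPD and Grassmann manifolds, and Section 6 concludes. Appendix A proves the upper bounds.

### 1.3. Notation

The manifold $\mathcal M$ is smooth, connected and complete, of dimension $d$, and $1\le\ell<d$. Its curvature tensor is $R(u,v)=[\nabla_u,\nabla_v]-\nabla_{[u,v]}$, and $\mathcal M$ is locally symmetric if $\nabla R=0$. Open geodesic balls are denoted by $\mathbb B(x,s)$, and parallel transport along a short geodesic by $P_{x\to y}$. Constants may depend on the manifold, on $\ell$ and $j$, and on the parameters of the function class. They never depend on $k$, $N$ or the small scale $s$.

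## 2. Transported-sketch methods and their properties

This section sets up the model and the geometric expansions used throughout.

### 2.1. Transported-sketch descent methods

Fix $o\in\mathcal M$ and put $f_0=\frac12\operatorname{dist}(\cdot,o)^2$. Choose $\rho>0$ so small that the closure of $\mathbb B(o,4\rho)$ lies in a strongly convex normal neighborhood, and such that on $U=\mathbb B(o,\rho)$,

$$\tfrac34\mathrm{Id}\preceq\operatorname{Hess}f_0\preceq\tfrac54\mathrm{Id},\qquad\|\nabla^3f_0\|\le\tfrac12 .$$

Fix $0<\mu\le\frac12$, $L_2\ge2$, $L_3\ge1$, and a starting point $x_0$ with $r:=\operatorname{dist}(x_0,o)\in(0,\rho/2)$. Let $\mathscr F$ consist of the $C^3$ functions on $U$ that have a minimizer $x^\star\in\mathbb B(o,r/2)$ and satisfy

$$\mu\,\mathrm{Id}\preceq\operatorname{Hess}f\preceq L_2\,\mathrm{Id},\qquad\|\nabla^3f\|\le L_3 .$$

We set $f=+\infty$ outside $U$. This is a local form of the assumptions in [1, Section 4.2]. The gap $\Delta=f(x)-f(x^\star)$ is comparable to $\operatorname{dist}(x,x^\star)^2$.

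**Definition 2.1.** A *transported-sketch descent method* starts from $x_0$ and an $\ell$-dimensional subspace $\Xi_0\subset\mathrm T_{x_0}\mathcal M$. Iteration $t$ has three parts.

1. The method may *refresh*, replacing $\Xi_t$ by a Haar subspace drawn independently of the past.
2. It chooses $\eta_t\in\Xi_t$ with $\|\eta_t\|\le2\rho$ and queries $y_t=\operatorname{Exp}_{x_t}(\eta_t)$.
3. If $f(y_t)\le f(x_t)$, then $x_{t+1}=y_t$ and $\Xi_{t+1}=P_{x_t\to y_t}\Xi_t$. Otherwise the point and the sketch are unchanged.

Its decisions may be randomized. They may depend on the geometry and on the values and all existing derivatives of $f$ at $x_0$ and at earlier queries.

Near the minimizer, the algorithm of [1] is such a method when it uses the exponential map, parallel transport and its rejection step, with any refresh schedule.

### 2.2. Curvature depth

**Definition 2.2.** For a subspace $\Xi\subset\mathrm T_x\mathcal M$, let

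$$W_0=\Xi,\qquad W_{i+1}=W_i+\operatorname{span}\{R(u,v)w:\ u,v\in\Xi,\ w\in W_i\}.$$

The *curvature depth* of $\Xi$ is the least $i$ with $W_i=\mathrm T_x\mathcal M$, or $\infty$ if there is none.

On a locally symmetric space, parallel transport preserves this sequence. Moreover, the condition $W_i=\mathrm T_x\mathcal M$ says that a matrix depending polynomially on a basis of $\Xi$ has full rank. Hence a Haar sketch almost surely has the smallest possible depth, which we denote by $j(\mathcal M,\ell)$.

### 2.3. Basic properties

Between refreshes, transport an orthonormal frame $E:\mathbb R^d\to\mathrm T_x\mathcal M$ together with the sketch. In this frame the sketch is a fixed subspace $\Xi$, with orthogonal projections $\Pi$ and $\Pi^\perp=I-\Pi$. On a locally symmetric space, $R$ and the spaces $W_i$ are fixed as well. For a *reference point* $p\in U$, define

$$w=E^{-1}\operatorname{Log}_xp,\qquad\tau=\Pi w,\qquad z=\Pi^\perp w,\qquad Q=E^{-1}P_{p\to x}.$$

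Then $\operatorname{Log}_px=-Q^*w$. We write $w^p$ and $z^p$ when the reference point must be shown.

The sketched derivatives, and the decrease predicted by the sketched Newton step, are

$$h=\Pi E^{-1}\operatorname{grad}f(x),\qquad J=\Pi E^{-1}\operatorname{Hess}f(x)E|_\Xi,\qquad D=\tfrac12\langle h,J^{-1}h\rangle .$$

**Lemma 2.3.** Let $\eta\in\Xi$ with $\|\eta\|\le2\rho$. Suppose that $x$, $x'=\operatorname{Exp}_x(E\eta)$ and $\tilde p$ lie in $U$, within distance $s$ of $p$. With primes denoting quantities at $x'$,

$$w'=w-\eta+\tfrac16R(w,w')(w+w')+O(s^4),\tag{2.1}$$

$$Q'=\big(I+\tfrac12R(w,w')+O(s^3)\big)Q,\tag{2.2}$$

$$\|z'-z\|\le Cs^2\|\eta\|,\tag{2.3}$$

$$w^{\tilde p}=w^p+Q\operatorname{Log}_p\tilde p+O(s^3).\tag{2.4}$$

*Proof.* Pennec's neighboring-logarithm expansion [13, Theorem 3], which builds on work of Gavrilov, states that for $y=\operatorname{Exp}_xv$,

$$P_{y\to x}\operatorname{Log}_y(\operatorname{Exp}_xu)=u-v+\tfrac16R(u,v)(v-2u)+O\big((\|u\|+\|v\|)^4\big).$$

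Take $u=w$ and $v=\eta$, and substitute $\eta=w-w'+O(s^3)$ in the cubic term. This gives (2.1). The same expansion at the base point $p$ gives (2.4).

The smooth map $(w,\eta)\mapsto w'-w+\eta$ has no terms of degree below three and vanishes when $\eta=0$, which gives (2.3). Finally, $Q'Q^{-1}$ is the holonomy of the geodesic triangle $x\to p\to x'\to x$. Its standard expansion is $I-\frac12R(w,\eta)+O(s^3)$, which is (2.2). ∎

We also need an algebraic identity. Put $\Phi(u,a)=\frac16R(u,a)(a+2u)$. Expand $R(u+a,u+a')=R(a,a')+R(u,a'-a)$ and use the Bianchi identity $R(u,a')a-R(u,a)a'=R(a,a')u$. The result is

$$\tfrac16R(u+a,u+a')(2u+a+a')=\tfrac12R(a,a')u+\tfrac16R(a,a')(a+a')+\Phi(u,a')-\Phi(u,a).\tag{2.5}$$

The next result shows that the cubic Newton rule gains almost nothing from transport.

**Proposition 2.4.** Let $f\in\mathscr F$ and $p=x^\star$. Run the cubic Newton rule of [1] as in Definition 2.1, without refreshes and with bounded regularization parameters. If $r$ is small enough, then

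$$\operatorname{dist}(x_k,x^\star)\ge\|z_0\|-C\|w_0\|^3\qquad\text{for all }k.$$

The constants also depend on the regularization bound and on the singular values of the sketching map.

*Proof.* The optimality condition of the cubic subproblem gives $\langle h+J\eta,\eta\rangle\le0$ and $h+J\eta=O(\|\eta\|^2)$. Hence $\|\eta\|\le\|h\|/\mu$. After an accepted step,

$$h'=h+J\eta+O(\|\eta\|^2)=O(\|h\|^2).$$

The accepted steps therefore have total length $O(\|w_0\|)$. Summing (2.3) proves the claim. ∎

## 3. Lower bounds for transported sketching

We now allow every step rule. Call a positive integer $j$ *admissible* if $j=1$, or if $\mathcal M$ is locally symmetric and $j\le j(\mathcal M,\ell)$. In either case, $W_{j-1}$ is a proper subspace for every sketch.

In this section $j$ is admissible, $\alpha=2j/(2j-1)$, the reference point is $x^\star$, and $s_t=\max\{\|w_t\|,\|w_{t+1}\|\}$.

### 3.1. Reachable points

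The first lemma limits motion transverse to $W_{j-1}$.

**Lemma 3.1.** Suppose that iterations $t_0\le t<t_1$ contain no refresh, that $s_t\le s$ during them, and that $\epsilon:=\sum_{t_0\le t<t_1}s_t^2\le1$. Then

$$\operatorname{dist}(w_{t_0},W_{j-1})\le C\big(\|w_{t_1}\|+s\epsilon^j+s^2\epsilon+s^3\big).$$

*Proof.* Let $b_i=\max_{t_0\le t\le t_1}\operatorname{dist}(w_t,W_i)$. Since $\Xi\subset W_i$, applying $\Pi^\perp$ does not change distances to $W_i$. Summing (2.3) gives

$$b_0\le\|w_{t_1}\|+Cs\epsilon,$$

which settles $j=1$.

For $j\ge2$, the tensor $R$ is constant in the frame. Equations (2.1), (2.3) and (2.5) give

$$z_{t+1}-z_t=\Pi^\perp\Big[\tfrac12R(\tau_t,\tau_{t+1})z_t+\tfrac16R(\tau_t,\tau_{t+1})(\tau_t+\tau_{t+1})+\Phi(z_{t+1},\tau_{t+1})-\Phi(z_t,\tau_t)\Big]+O(s_t^4).$$

This also holds for rejected steps. Let $i\ge1$. The first term is within $Cs_t^2b_{i-1}$ of $W_i$, the second lies in $W_1$, and the $\Phi$ terms telescope to $O(s^3)$. Summing from any $t$ to $t_1-1$ yields

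$$b_i\le\|w_{t_1}\|+C\epsilon b_{i-1}+C(s^3+s^2\epsilon).$$

The claim follows by induction on $i$. ∎

### 3.2. A hidden minimizer

Let $\chi:\mathrm T_o\mathcal M\to[0,1]$ be smooth, equal to $1$ for $\|u\|\le\frac14$ and to $0$ for $\|u\|\ge\frac12$. For $s\le\min\{r/2,1/8\}$, define

$$f_a(\operatorname{Exp}_ou)=\tfrac12\|u\|^2-\chi(u/s)\langle a,u\rangle,\qquad\|a\|\le c_0s^2 .$$

The coordinate derivatives of order $i\le3$ of the perturbation are $O(c_0s^{3-i})$. For a small fixed $c_0\le1$, we therefore have

$$\tfrac12\mathrm{Id}\preceq\operatorname{Hess}f_a\preceq2\,\mathrm{Id},\qquad\|\nabla^3f_a\|\le1 .$$

The minimizer is $x^\star=\operatorname{Exp}_oa$. Thus $f_a\in\mathscr F$ and

$$\tfrac14\|w\|^2\le\Delta\le\|w\|^2.\tag{3.1}$$

Draw $a$ uniformly from its ball, independently of the method. Let $T\le\infty$ be the first index with $x_T\in\mathbb B(o,s)$.

**Lemma 3.2.** We have $\|w_t\|\ge s/2$ for $t<T$, and $\|w_t\|\le2s$ for $t\ge T$. Moreover, for every $\delta\in(0,1)$ there is $\omega\in(0,1)$ such that the following holds with probability at least $1-\delta$ whenever $s\le\omega$.

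For every $t\ge T$, if iterations $T,\dots,t-1$ contain no refresh and $\sum_{T\le i<t}s_i^2\le\omega s^{1/j}$, then $\|w_t\|\ge\omega s^2$.

*Proof.* Outside $\mathbb B(o,s)$, the function $f_a$ agrees locally with $f_0$ and is at least $s^2/2$. Inside this ball it is less than $s^2/2$. The first query in the ball is therefore accepted, and no later iterate leaves the ball. This proves the distance bounds. It also shows that $T$, the point $x_T$ and the sketch on arrival are independent of $a$.

Condition on these data, with $T<\infty$, and choose a unit vector $e\perp W_{j-1}$. By (2.4) with base point $o$,

$$\langle e,w_T\rangle=\langle e,w_T^o\rangle+\langle e,Qa\rangle+O(s^3),$$

where $w_T^o$ and the isometry $Q$ do not depend on $a$. The variable $\langle e,Qa\rangle/s^2$ has a fixed bounded density. Hence there is $\lambda>0$ such that, for small $s$, we have $\operatorname{dist}(w_T,W_{j-1})\ge\lambda s^2$ with probability at least $1-\delta$.

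On this event, Lemma 3.1 gives $\lambda s^2\le C(\|w_t\|+\omega s^2)$ for every $t$ as in the statement. It suffices to take $\omega\le\lambda/(2C)$. ∎

### 3.3. Iterations and refreshes

**Theorem 3.3 (Lower bounds).** Let $j$ be admissible and $\delta\in(0,1)$. There is $c>0$, which may depend on $r$ and $\delta$, such that the following statements hold for every transported-sketch descent method.

1. Let $k\ge1$ and $0\le N\le k$. If the method refreshes at most $N$ times in $k$ iterations, then some $f\in\mathscr F$ satisfies
$$\mathbb E\,\Delta_k\ge c\,k^{-2\alpha}(1-\ell/d)^N.$$
2. If the method never refreshes, then for every $k\ge1$, some $f\in\mathscr F$ satisfies $\Delta_k\ge c\,k^{-2\alpha}$ with probability at least $1-\delta$.
3. If the method never refreshes, then for every $k_0\ge1$, some $f\in\mathscr F$ satisfies $\sup_{k\ge k_0}k^{\alpha}\Delta_k>c$ with probability at least $1-\delta$.

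*Proof.* It suffices to prove each statement on average over $a$.

*Statement 2.* Take $s=\theta k^{-\alpha/2}$ with $\theta>0$ small. Since $2-2/\alpha=1/j$,

$$\sum_{T\le t<k}s_t^2\le4ks^2=4\theta^{2/\alpha}s^{1/j}\le\omega s^{1/j}.$$

Lemma 3.2 and (3.1) give $\Delta_k\ge cs^4$ with probability at least $1-\delta$.

*Statement 1.* Keep this choice of $s$. As $\alpha>1$, we have $ks^2\le\theta^2$ and $ks^4\le\theta^4/k$.

For $0\le i\le N$, let $r_i$ be the value of $\|w_t\|$ at the $(i+1)$st refresh with $T\le t<k$. If that refresh does not occur, let $r_i=\|w_k\|$. In particular, $r_N=\|w_k\|$. Put $Y_i=\min\{r_i,s^2\}^2$. Lemma 3.2 gives $\mathbb EY_0\ge cs^4$.

If the $(i+1)$st refresh does not occur, then $Y_{i+1}=Y_i$. Otherwise, condition on $a$ and on the history before it. The new sketch has $\|z\|^2=\beta r_i^2$, where

$$\beta\sim\mathrm{Beta}\big(\tfrac{d-\ell}2,\tfrac\ell2\big),\qquad\mathbb E\beta=1-\ell/d .$$

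By descent and (3.1), all later iterates lie within $2r_i$ of $x^\star$. Summing (2.3) therefore gives

$$r_{i+1}\ge r_i\big(\sqrt\beta-Ckr_i^2\big).$$

Fix $K$ with $\mathbb P(\sqrt\beta\ge2/K)\ge1-\ell/d$, and consider two cases.

- Suppose $r_i>Ks^2$. For small $\theta$ we have $Ckr_i^2\le4C\theta^2\le1/K$. Thus $Y_{i+1}=s^4\ge Y_i$ with conditional probability at least $1-\ell/d$.
- Suppose $r_i\le Ks^2$. Then $Ckr_i^2\le CK^2\theta^4/k$, and so $Y_{i+1}\ge(\beta-2CK^2\theta^4/k)Y_i$.

For small $\theta$, these bounds imply

$$\mathbb EY_{i+1}\ge\Big(1-\frac\ell d\Big)\Big(1-\frac1{2k}\Big)\mathbb EY_i .$$

Since $N\le k$, we obtain $\mathbb EY_N\ge\frac12(1-\ell/d)^N\,\mathbb EY_0$. Finally, $\Delta_k\ge Y_N/4$.

*Statement 3.* Given $c$, choose $s\le\omega$ so small that $(c/s^2)^{1/\alpha}\ge k_0$, and put $m=\lceil(c/s^2)^{1/\alpha}\rceil$. Consider an outcome with $\Delta_t\le ct^{-\alpha}$ for all $t\ge k_0$. Then $T<\infty$ and

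$$\sum_{t\ge T}s_t^2\le4ms^2+4c\sum_{t\ge m}t^{-\alpha}\le Cc^{1/\alpha}s^{1/j}.$$

Choose $c$ with $Cc^{1/\alpha}\le\omega$. On the event of Lemma 3.2, it would follow that $\|w_t\|\ge\omega s^2$ for all $t\ge T$. This contradicts $\Delta_t\to0$, so such outcomes have probability at most $\delta$. ∎

**Remark 3.4.** With one refresh every $m$ iterations, the worst-case asymptotic contraction factor is at least $(1-\ell/d)^{1/m}$. For comparison, the local factor in [1] with fresh sketches is arbitrarily close to $1-\ell/d$ when $\operatorname{Hess}f(x^\star)=\mathrm{Id}$. The loss is not caused by ill conditioning, since $\operatorname{Hess}f_a(x^\star)=\mathrm{Id}+O(s^4)$.

**Remark 3.5.** For $j=1$, the only estimate needed for a step is $\|z_{t+1}-z_t\|=O(s_t^3)$. For small $\rho$, this remains true for any smooth second-order retraction and any isometric transport that differs from parallel transport by $O(\|\eta\|^2)$. The case $j=1$ therefore also covers the polar factor of the differentiated retraction proposed in [1].

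## 4. An optimal method with a single sketch

This section shows that the exponents in Theorem 3.3 are attained. Proposition 2.4 indicates what must be avoided: minimizing over the sketch uses up the room needed for further motion. Algorithm 1 instead travels along polygons inscribed in a level set. Their holonomy moves the sketch toward the minimizer while the objective barely decreases.

> **Algorithm 1: Descent with one transported sketch**
>
> Repeat the following stage.
>
> 1. Compute $h$ and $J$, and set $s=\sqrt D$.
> 2. *Probe.* Use rejected queries to find a point $\hat x$ within $O(s^2)$ of $x^\star$ (Lemma A.4). Take $\hat x$ as the reference point.
> 3. *Steer.* Follow level polygons until $z=O(s^2)$ (Lemma A.3).
> 4. *Descend.* Take the step $\eta=\tau/2$.

The algorithm uses the geometry and the parameters $\mu,L_2,L_3,\gamma$, where $\gamma$ is introduced below. Its only information about $f$ consists of function values and the sketched derivatives $h,J$, as in [1].

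**Theorem 4.1 (Upper bounds).** Let $\mathcal M$ be locally symmetric, let $\Xi_0$ have finite depth $j$, and let $\gamma>0$. There are $\bar r,C>0$, depending also on $\gamma$ and on the components of $R$ in a frame adapted to $\Xi_0$, with the following property. Suppose that $r\le\bar r$, that $f\in\mathscr F$, and that

$$\|h_0\|\ge\gamma\|\operatorname{grad}f(x_0)\|.\tag{4.1}$$

1. Algorithm 1 never refreshes and satisfies $\Delta_k\le Ck^{-\alpha}$ for all $k\ge Cr^{-2}$.
2. For prescribed $k\ge Cr^{-2}$ and $0\le N\le k/2$, a variant with $N$ refreshes satisfies
$$\mathbb E\,\Delta_k\le C\,k^{-2\alpha}\Big(1-\frac{\ell}{\kappa d}\Big)^N,$$
where $\kappa$ is the condition number of $\operatorname{Hess}f(x^\star)$. For $N=0$ the bound is deterministic.

The proof is in Appendix A.

**Remark 4.2.** Let $\Xi_0$ be Haar and $j(\mathcal M,\ell)<\infty$. For each $f$, condition (4.1) holds with probability at least $1-\delta/2$ for a suitable $\gamma=\gamma(\delta,d,\ell)$.

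Apart from this condition, the constants depend on the sketch only through finitely many bases chosen in Lemmas A.2 and A.3. They are locally uniform on the open set of full measure where the relevant ranks are maximal. Restricting to a compact subset gives deterministic constants for which Theorem 4.1 holds with probability at least $1-\delta$. This matches statements 2 and 3 of Theorem 3.3.

The objectives used for statement 1 have $\kappa=1+O(k^{-2})$. On them, under the hypotheses of Theorem 4.1, the whole product $k^{-2\alpha}(1-\ell/d)^N$ is sharp up to a constant.

## 5. Curvature depth on the SPD and Grassmann manifolds

We turn to the two manifolds in the optimization experiments of [1]. Let $\mathbb S^n_{++}$ carry the affine-invariant metric, so that $d=n(n+1)/2$. At the identity, tangent vectors are symmetric matrices and $R(X,Y)Z=-\frac14[[X,Y],Z]$. The next result is related to the generic length problems for matrix algebras and Lie algebras [14, 15].

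**Theorem 5.1.** Let $\ell<d$, let $j=j(\mathbb S^n_{++},\ell)$, and let $i\ge1$.

1. If $j\le i$, then $\ell\ge d^{1/(2i+1)}$.
2. If $\ell\ge C_i\,d^{1/(2i+1)}$, then $j\le i$. The constant $C_i$ depends only on $i$.
3. If $\ell\ge n$, then $j=1$.
4. If $\ell\ge3$, then $j<\infty$.

*Proof.* Statement 1 follows from

$$\dim W_i\le\ell\Big(1+\tbinom\ell2\Big)^i\le\ell^{2i+1}.$$

Enlarging a sketch cannot increase its depth. For the other statements, it therefore suffices to exhibit one suitable sketch of dimension at most $\ell$.

*Statement 2.* Put $\nu=2i+1$. By enlarging $C_i$, we may assume $n\ge\nu+1$. Let $m=\lfloor(n/(\nu+1))^{1/\nu}\rfloor$ and $b=m^\nu$. Then

$$(\nu+1)b\le n\le2^\nu(\nu+1)b .$$

Take mutually orthogonal $b$-dimensional subspaces $U_0,\dots,U_\nu$ of $\mathbb R^n$, each identified with $(\mathbb R^m)^{\otimes\nu}$. For an $m\times m$ matrix unit $G$ and $1\le t\le\nu$, let $X_t(G)$ be the symmetric matrix supported on blocks $(t-1,t)$ and $(t,t-1)$ whose $(t-1,t)$ block applies $G$ to the $t$th tensor factor.

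Write $X_t=X_t(G_t)$. Block multiplication shows that

$$\operatorname{ad}_{[X_1,X_2]}\cdots\operatorname{ad}_{[X_{\nu-2},X_{\nu-1}]}X_\nu$$

is supported on blocks $(0,\nu)$ and $(\nu,0)$, and that its $(0,\nu)$ block is $G_1\otimes\cdots\otimes G_\nu$. Thus including $\nu m^2$ matrices in the sketch puts every $uv^\top+vu^\top$ with $u\in U_0$ and $v\in U_\nu$ in $W_i$.

Now let $V$ be any subspace of $\mathbb R^n$. Split $V$ and $V^\perp$ into pieces of dimension at most $b$, and apply the construction to every pair of pieces, enlarged to dimension $b$. With at most $\lceil n/b\rceil^2\nu m^2$ matrices, we put every $uv^\top+vu^\top$ with $u\in V$ and $v\in V^\perp$ in $W_i$. Do this for the three subspaces

$$\operatorname{span}\{e_1\},\qquad\operatorname{span}\{e_1+e_2,\ e_3+e_4,\dots\},\qquad\operatorname{span}\{e_2+e_3,\ e_4+e_5,\dots\},$$

and add the identity matrix to the sketch.

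A symmetric matrix $S\perp W_i$ commutes with the projections onto these three subspaces. Hence $e_1$ is an eigenvector of $S$, and its eigenspace successively contains $e_2,\dots,e_n$. So $S$ is scalar, and $S\perp I$ forces $S=0$. The sketch has dimension $O_i(m^2)=O_i(d^{1/\nu})$.

*Statement 3.* Use $e_1e_1^\top$ and $X_a=e_1e_a^\top+e_ae_1^\top$ for $2\le a\le n$. The remaining directions are supplied by

$$[[X_a,e_1e_1^\top],X_b]=e_ae_b^\top+e_be_a^\top-2\delta_{ab}\,e_1e_1^\top .$$

*Statement 4.* Here $n\ge3$. Every semisimple Lie algebra is generated by two elements [16], so choose generators $K_1,K_2$ of $\mathfrak{so}(n)$. Let $X$ be diagonal with distinct positive entries. Solving entrywise gives symmetric $Y_1,Y_2$ with $[X,Y_t]=K_t$.

For the sketch spanned by $X,Y_1,Y_2$, the space $\bigcup_iW_i$ is invariant under $\mathfrak{so}(n)$ and contains the nonzero traceless matrix $[K_1,X]$. The action on traceless symmetric matrices is irreducible, so the space contains all of them. It also contains $X$, whose trace is positive. ∎

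For example, the sizes $n=40$ and $\ell=80$ used in [1] give depth one under this metric.

**Remark 5.2.** Small sketches behave differently on the Grassmann manifold of $m$-planes in $\mathbb R^n$. Represent the current plane and a basis of the sketch by $n\times m$ matrices. Their columns span a subspace $V$ of dimension at most $(\ell+1)m$. The $m$-planes in $V$ form a totally geodesic submanifold whose tangent space contains the sketch, so the iterates stay in it until the next refresh. For the sizes in [1], $\dim V\le420$ while $n=20000$.

## 6. Conclusion and future work

For local descent methods, transport cannot replace resampling: in the worst case over $\mathscr F$, it contributes at most a polynomial factor to convergence. On locally symmetric spaces with finite curvature depth, we have found the exact exponent of that factor, both for a prescribed iteration budget and for all large budgets simultaneously.

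We have not determined the optimal rates on general nonsymmetric manifolds or for sketches of infinite depth. The dependence of the constants on $d$ also remains open. The lower bounds use the descent requirement in an essential way and make no claim about nonmonotone methods.

## Appendix A. Technical details for the upper bounds

Throughout, $\mathcal M$ is locally symmetric and the sketch has finite depth $j$. We assume that $s$ is sufficiently small, that $\Delta\le\Gamma s^2$ for a constant $\Gamma$, and that the reference point is within $O(s)$ of $x^\star$. Constants may depend on these bounds and on the sketch. By descent, all later iterates stay within $O(s)$ of $x^\star$. In Lemmas A.2 and A.3, the reference point is known to the method, which can therefore compute $w$ and $Q$.

Put $q(\zeta)=\langle h,\zeta\rangle+\frac12\langle\zeta,J\zeta\rangle$, and let $F_p$ be the quadratic Taylor polynomial of $f\circ\operatorname{Exp}_p$ at zero. Consider a bounded number of steps of size $O(s)$ whose sum, in the moving frame, is $\zeta\in\Xi$. By Lemma 2.3, their endpoint $y$ satisfies $\operatorname{Log}_py=Q^*(\zeta-w)+O(s^3)$. The same holds for the single step $\zeta$. Taylor's theorem at $x$ and at $p$ gives

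$$f(y)=f(x)+q(\zeta)+O(s^3)=F_p\big(Q^*(\zeta-w)\big)+O(s^3).\tag{A.1}$$

Both quadratics in $\zeta$ have minimizers of size $O(s)$. Therefore

$$f(x)-D=\psi(z,Q)+O(s^3),\qquad\psi(z,Q):=\min_{\zeta\in\Xi}F_p\big(Q^*(\zeta-z)\big).\tag{A.2}$$

The function $\psi$ is convex in $z$. Since $\nabla F_p=O(s)$ at the relevant points, for $z,z'=O(s)$ we have

$$|\psi(z,Q)-\psi(z',Q')|\le Cs\big(\|z-z'\|+s\|Q-Q'\|\big).\tag{A.3}$$

Let $\zeta_c=-J^{-1}h$ and $\mathcal S=\{a\in\Xi:\langle a,Ja\rangle=2D\}$. Note that $\zeta_c\in\mathcal S$. The first lemma follows a polygon while losing very little objective value.

**Lemma A.1.** Suppose $D\ge s^2/4$. Let $a_0=\zeta_c$ and $a_1,\dots,a_m\in\mathcal S$, with $m$ bounded. In $4m$ iterations, the method can take $m$ accepted steps with partial sums $\zeta_c-a_i+O(s^2)$, while decreasing $f$ by $O(s^5)$.

*Proof.* Let $x$ be the initial point. Suppose that $i-1$ steps have been accepted and that the current value is $f(x)-(i-1)s^5+O(s^6)$.

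Consider the trial that would make the partial sum equal to $\zeta_c-(1+\theta)a_i$, and let $\phi(\theta)$ be its value minus $f(x)$. For $|\theta|\le1$, equation (A.1) and the third-derivative bound give

$$\phi(\theta)=D(2\theta+\theta^2)+O(s^3),\qquad\phi'''(\theta)=O(s^3).$$

For a large constant $K$, we have $\phi(-Ks)\le-s^3$, while $\phi\ge s^3$ at $Ks$, $2Ks$ and $3Ks$. Query these last three points, all of which are rejected.

Their quadratic interpolant $\hat\phi$ is within $O(s^6)$ of $\phi$ on $[-Ks,3Ks]$. By continuity, $\hat\phi(\theta)=-is^5$ for some $|\theta|\le Ks$. The trial at this $\theta$ has value $f(x)-is^5+O(s^6)$ and is accepted. ∎

Closed polygons implement small rotations and translations. Define

$$\mathcal A=\operatorname{span}\{R(u,v):u,v\in\Xi\},\qquad\mathcal V=\operatorname{span}\{R(u,v)w:u,v,w\in\Xi\}.$$

**Lemma A.2.** There is $c>0$ with the following property. Suppose $D\ge s^2/4$, and let $A\in\mathcal A$ and $v\in\mathcal V$ satisfy $\|A\|\le cs^2$ and $\|v\|\le cs^3$. Then $O(1)$ iterations can decrease $f$ by $O(s^5)$ and produce

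$$z^+=z+\Pi^\perp(Az+v)+O(s^4),\qquad Q^+=\big(I+A+O(s^3)\big)Q .$$

*Proof.* Apply Lemma A.1 with $a_m=a_0$, and put $u=w-\zeta_c$. At the $i$th vertex, $w_i=u+a_i+O(s^2)$. Sum (2.1) using (2.5), and multiply the factors in (2.2). The telescoping terms cancel, leaving

$$z^+=z+\Pi^\perp(A'u+v')+O(s^4),\qquad Q^+=\big(I+A'+O(s^3)\big)Q,$$

where

$$A'=\tfrac12\sum_iR(a_i,a_{i+1}),\qquad v'=\tfrac16\sum_iR(a_i,a_{i+1})(a_i+a_{i+1}).$$

The pair $(A',v')$ is additive under concatenation, and an edge traversed in both directions contributes zero. We may therefore use loops based at any point of $\mathcal S$. For $a,b\in\mathcal S$, direct substitution gives:

- the loop $a,b,-a,-b,a$ contributes $(2R(a,b),\,0)$;
- the loop $a,b,-a,a,-b,-a,a$ contributes $(0,\,\frac23R(a,b)b)$.

Fix independent unit vectors $e,e'\in\Xi$, and take $b\in\mathcal S$ on the ray of $e'$. All axes of $\mathcal S$ have length comparable to $s$. Hence, for a small $c'>0$ and every $|t|\le c's$, the line $te+\mathbb Re'$ contains a point $a\in\mathcal S$. For this choice,

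$$R(a,b)=t\|b\|R(e,e'),\qquad R(a,b)b=t\|b\|^2R(e,e')e'.$$

The operators $R(e,e')$ span $\mathcal A$. The vectors $R(e,e')e'$ span $\mathcal V$, by polarization and the identity

$$3R(u,v)w=[R(u,v)w+R(u,w)v]-[R(v,u)w+R(v,w)u].$$

Choose bases of these forms. A bounded number of loops then realizes every $(A',v')\in\mathcal A\times\mathcal V$ for which $\|A'\|/s^2$ and $\|v'\|/s^3$ are small. Take $A'=A$ and $v'=v-A(\tau-\zeta_c)$. ∎

The next lemma is the constructive counterpart of Lemma 3.1.

**Lemma A.3.** There is $\epsilon_0>0$ with the following property. Suppose $D\ge s^2/2$ and $s\le\epsilon\le\epsilon_0$. Let $u\in\Xi^\perp$ satisfy $\|u\|\le s\epsilon^j$. Then $O(\epsilon s^{-2})$ iterations can decrease $f$ by $O(\epsilon s^3)$ and produce

$$z^+=z+u+O(\epsilon s^2),\qquad Q^+=Q+O(\epsilon s).$$

*Proof.* For $A\in\mathcal A$, let $\bar A=\Pi^\perp A|_{\Xi^\perp}$, which is skew-adjoint. Since $W_j=\mathbb R^d$, the space $\Xi^\perp$ has a basis of vectors of the form $\bar A_1\cdots\bar A_i\Pi^\perp v$, with $0\le i<j$ and $v\in\mathcal V$. The vectors

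$$\epsilon^{-i}(e^{\epsilon\bar A_1}-I)\cdots(e^{\epsilon\bar A_i}-I)\Pi^\perp v$$

differ from these by $O(\epsilon)$. For small $\epsilon$ they form a uniformly conditioned basis.

Expand $u$ in this basis and multiply out the products. This writes $u$ as a sum of boundedly many terms

$$e^{\epsilon\bar A_1}\cdots e^{\epsilon\bar A_i}\Pi^\perp v',\qquad v'\in\mathcal V,\quad\|v'\|=O(s\epsilon),$$

where the operators come from a fixed finite set.

To add one such term to $z$, apply $e^{-\epsilon\bar A_1},\dots,e^{-\epsilon\bar A_i}$ in this order, translate by $\Pi^\perp v'$, and undo the rotations in reverse order. The corresponding factors $e^{\pm\epsilon A}$ acting on $Q$ cancel.

Implement each operation by $m=\lceil C\epsilon s^{-2}\rceil$ applications of Lemma A.2, with data $(\pm\epsilon A/m,0)$ or $(0,v'/m)$. Each application agrees with an isometry up to $O(s^4)$ in $z$ and $O(s^3)$ in $Q$. The errors therefore add, giving the stated bounds.

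It remains to check the hypothesis of Lemma A.2 at each application. As long as it has held, $z$ has moved by $O(\epsilon s)$, $Q$ by $O(\epsilon)$, and $f$ by $O(\epsilon s^3)$. Equations (A.2) and (A.3) then give

$$D\ge s^2/2-O(\epsilon s^2)\ge s^2/4$$

if $\epsilon_0$ is small. The hypothesis thus persists by induction. ∎

These translations also reveal the derivatives that the sketch omits.

**Lemma A.4.** Suppose $D=s^2$. In $O(s^{1/j-2})$ iterations, the method can compute a point $\hat x$ with $\operatorname{dist}(\hat x,x^\star)=O(s^2)$. The net change is $O(s^2)$ in $z^{x^\star}$, and $O(s^3)$ in $f$ and in $D$.

*Proof.* Take $p=\operatorname{Exp}_x(-E\zeta_c)$ as the reference point, and let $Q_0$ be the initial value of $Q$. Then $z=0$, and (A.1) gives $f(p)=f(x)+3s^2+O(s^3)$.

Fix a finite set $\mathcal G\subset\mathbb R^d$, inside the ball of radius $\frac12$, on which quadratic interpolation is uniquely solvable. For each $e\in\mathcal G$ in turn, use Lemma A.3 with $\epsilon=s^{1/j}$ to reach

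$$z=-s^2\Pi^\perp e+O(\epsilon s^2).$$

By (A.2) and (A.3), each translation changes $D$ by $O(s^3)$, so the lemma remains applicable.

After the translation, try the step $\eta=\tau+s^2\Pi e$. By Lemma 2.3, the trial point $y_e$ satisfies

$$\operatorname{Log}_py_e=s^2\big(Q_0^*e+O(\epsilon)\big).$$

Thus $f(y_e)=f(p)+O(s^3)>f(x)$, and the trial is rejected.

The method knows these nodes exactly. After rescaling by $s^{-2}$, they form a small perturbation of an isometric copy of $\mathcal G$, so interpolation on them is uniformly stable. At the nodes, $f\circ\operatorname{Exp}_p-F_p=O(s^6)$. The quadratic interpolant therefore differs from $F_p$ by $O(s^4)$ in its gradient at zero and by $O(s^2)$ in its Hessian.

Its minimizer $\hat u$ is consequently within $O(s^3)$ of the Newton step at $p$. That step is within $O(s^2)$ of $\operatorname{Log}_px^\star$, because the Hessian is Lipschitz. Set $\hat x=\operatorname{Exp}_p\hat u$. The claim about $z^{x^\star}$ follows from (2.4). ∎

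**Proof of Theorem 4.1.**

*The first stage.* Condition (4.1) and strong convexity give

$$D\ge\frac{\|h_0\|^2}{2L_2}\ge\frac{\gamma^2\mu}{L_2}\Delta_0 .$$

The lemmas therefore apply with $\Gamma=L_2/(\gamma^2\mu)$, and $s$ is comparable to $r$.

After probing, take $p=\hat x$, and denote the current state by $x,z,Q$. Split the translation $-z=O(s)$ into boundedly many equal pieces of norm at most $s\epsilon_0^j$. Apply Lemma A.3 to each piece with $\epsilon=\epsilon_0$.

To verify its hypothesis between pieces, note that

$$\psi(z,Q)=f(x)-s^2+O(s^3),\qquad\psi(0,Q)\le f(\hat x)\le f(x)-s^2+O(s^3).$$

The last inequality uses $f(\hat x)=f(x^\star)+O(s^4)$ and (A.1) at $\zeta_c$. By convexity, the same upper bound holds for $\psi(tz,Q)$ with $0\le t\le1$. The accumulated errors are $O(s^2)$ in $z$, $O(s)$ in $Q$, and $O(s^3)$ in $f$. Hence (A.2) and (A.3) give $D\ge s^2-O(s^3)$ between pieces.

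Steering thus ends with $z=O(s^2)$ after $O(r^{-2})$ iterations. The step $\tau/2$ replaces $w$ by $w/2+O(s^2)$. Since $\operatorname{grad}f(\hat x)=O(s^2)$, equation (A.1) gives

$$\Delta^+=\Delta/4+O(s^3),\tag{A.4}$$

so the step is accepted. By (2.4), the stage ends with

$$\|z^{x^\star}\|\le K\Delta\tag{A.5}$$

for some constant $K$.

*Later stages.* Suppose that (A.5) holds at the start of a stage. Apply (A.2) with $p=x^\star$ and scale $\sqrt\Delta$ to get

$$D=\Delta+O(\Delta^{3/2}+K^2\Delta^2).$$

If $\bar r$ is small, then $\frac12\le\Delta/D\le2$. The lemmas apply with $\Gamma=2$, and their constants do not depend on $K$.

Probing gives $\operatorname{dist}(\hat x,x^\star)\le C_1s^2$ and $\|z^{\hat x}\|\le(2K+C_1)s^2$, with $C_1\ge1$. Apply Lemma A.3 once, with $u=-z^{\hat x}$ and $\epsilon^j=(2K+C_1)s$. For small $s$, this leaves $\|z^{\hat x}\|\le s^2$.

The descent step then gives (A.4) and $\|z^{x^\star}\|\le C_2\Delta^+$, where $C_2$ is independent of $K$. Choose $K\ge C_2$, and then choose $\bar r$. With these choices, (A.5) holds at every later stage.

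*Counting iterations.* Number the stages from zero, and let $\Delta^{(i)}$ be the gap at the start of stage $i$. Each stage multiplies the gap by a factor in $[\frac15,\frac13]$. Stage $i\ge1$ takes

$$O(s^{1/j-2})=O\big((\Delta^{(i)})^{-1/\alpha}\big)$$

iterations. Summing the geometric series shows that it ends by iteration

$$C_3\big(r^{-2}+(\Delta^{(i)})^{-1/\alpha}\big).\tag{A.6}$$

For $C$ large, any iteration $k\ge Cr^{-2}$ lies in a stage $i\ge1$. Then (A.6) gives $\Delta_k\le\Delta^{(i)}=O(k^{-\alpha})$, which proves statement 1.

*A prescribed budget.* The bound $O(s^{1/j-2})$ on the length of a stage is computable when the stage begins. Stop before the first stage $i\ge1$ for which this bound would take the iteration count beyond $\lfloor k/2\rfloor-1$. By the estimate (A.6), $\Delta^{(i)}=O(k^{-\alpha})$.

Using the most recent $\hat x$, take the full step $\eta=\tau$. Both $z^{\hat x}$ and $\operatorname{dist}(\hat x,x^\star)$ are $O(\Delta^{(i)})$. The trial point is therefore within $O(\Delta^{(i)})$ of $x^\star$. It is accepted, and its gap is $O(k^{-2\alpha})$.

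Finally, perform $N$ iterations, each with a fresh sketch and the step $\zeta_c$, and take zero steps for the remaining budget. By (A.1), each of these $N$ iterations satisfies $\Delta^+\le\Delta-D+O(\Delta^{3/2})$. Conditionally on the current point,

$$\mathbb ED\ge\frac\ell d\cdot\frac{\|\operatorname{grad}f\|^2}{2\lambda_{\max}(\operatorname{Hess}f)}\ge\frac{\ell}{\kappa d}\Delta-O(\Delta^{3/2}).$$

Throughout these iterations, $\sqrt\Delta=O(1/k)$. Each one thus multiplies the expected gap by at most $1-\ell/(\kappa d)+O(1/k)$. Since $N\le k$, the product of these factors is at most $C(1-\ell/(\kappa d))^N$. This proves statement 2. ∎
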